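# How much do travel time and latency conflict in car-sharing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the car-sharing problem in which cars of equal speed move in a metric space and each car serves exactly $a$ requests. The company wants a small total travel time, and the customers want a small total latency. We determine, up to constant factors, how close to both optima a single allocation can always be. If the pick-up and drop-off location of each request coincide, some allocation is within a factor 8 of both, for every $a$. For general requests the best factor is $\Theta((a/\log a)^{1/3})$. It is $\Theta(a^{1/5})$ in the Euclidean plane, $\Theta(a^{(q-1)/(3q-1)})$ in each fixed dimension $q\ge2$, and $\Theta(\log a/\log\log a)$ on a line. For general metrics we find the whole trade-off: up to constants, factors $\rho$ for travel time and $\varphi$ for latency are always compatible exactly when $a\le\rho^2\varphi\min\{\varphi,\log 2\rho\}$. The upper bounds come from a polynomial-time algorithm that merges two given solutions, one for each objective.

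## 1 Introduction

In the car-sharing problem of Luo and Spieksma [11], there are $n$ cars at given locations and $an$ requests, each with a pick-up and a drop-off location. Travel times form a metric. Every car must serve exactly $a$ requests, all of which may be on board together. There are two objectives.

- **Total travel time** ($\mathrm{CS}_{sum}$) is the sum of the driving times of the cars.
- **Total latency** ($\mathrm{CS}_{lat}$) is the sum of the times at which the customers are dropped off.

Call an allocation a *$(\rho,\varphi)$-allocation* if it is within a factor $\rho$ of the optimum of $\mathrm{CS}_{sum}$ and within a factor $\varphi$ of the optimum of $\mathrm{CS}_{lat}$. Such pairs are used in [11] to compare algorithms for $a=2$. We ask a question that comes before any algorithm: *for which pairs does a $(\rho,\varphi)$-allocation always exist?*

**Motivation.** The two objective values of an allocation differ by a factor of at most $a$. So the conflict is mild for taxis, but it could be severe for buses or delivery vans. An operator whose short routes cause long waits would like to know whether better planning can remove the waits, or whether more driving is unavoidable. The factor $a$ alone shows that one of the two optimal allocations is a $(\sqrt a,\sqrt a)$-allocation. We know of no earlier bound of smaller order.

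**Related work.** Bei and Zhang [1] introduced $\mathrm{CS}_{sum}$ for $a=2$. Luo and Spieksma [11] added the latency objective, and gave ratios $2a-1$ for $\mathrm{CS}_{sum}$ and $a$ for $\mathrm{CS}_{lat}$. The first ratio was improved to $O(\sqrt a)$ by Luo et al. [10] for powers of two, and by Zhao, Xiao and Su [14] for all $a$.

Campbell, Vandenbussche and Hermann [2] bound how poorly routes that are optimal for length can perform for arrival times, and conversely. Our question concerns the best compromise, which need not be optimal for either objective. Compromises of this kind are known for spanning trees [9] and for schedules [12].

We use several existing ideas. Truncating one solution and completing it with the help of another is the method of Stein and Wein [12]. Cutting a tour into equal loads is due to Haimovich and Rinnooy Kan [7]. Assigning groups to cars by a matching appears in [1, 11]. Greedy removal of cheap groups of requests is used for dial-a-ride by Gupta et al. [6], and the square-root loss in Lemma 3 has a counterpart in Zhao and Xiao [13].

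Polynomial gaps for a different comparison, preemptive versus non-preemptive tours, appear in [3, 6]. The latter paper also notes a $\log/\log\log$ loss from batching requests on a line. Lemma 4 concerns small dense subgraphs, a topic studied by Feige and Wagner [4] and by Janzer, Sudakov and Tomon [8], with random graphs as the standard lower bound. The theorems of [8] are for fixed density, whereas we need growing density with only a constant loss.

**Our results.** The *conflict ratio* of a class of instances with $a$ requests per car is the infimum of those $\rho\ge1$ for which every instance in the class has a $(\rho,\rho)$-allocation. Table 1 gives its order of growth in $a$.

*Table 1. Conflict ratios. Speeds are equal except in the last row.*

| Instances | Conflict ratio | Reference |
|---|---|---|
| pick-up equals drop-off, any metric | at most $8$ | Theorem 6 |
| any metric | $\Theta((a/\log a)^{1/3})$ | Theorem 7 |
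| Euclidean $\mathbb R^q$, fixed $q\ge2$ | $\Theta(a^{(q-1)/(3q-1)})$ | Theorem 8 |
| the line | $\Theta(\log a/\log\log a)$ | Theorem 9 |
| any metric, distinct speeds | $\Theta(\sqrt a)$ | Section 5 |

Theorem 7 also covers all pairs with $\rho\ne\varphi$. Our upper bounds hold relative to any two given solutions, and the existence statements follow by taking optimal ones. The lower bounds use no complexity assumption. We do not improve the constants known for $a=2$.

## 2 Preliminaries

**Notation.** Car $k$ starts at $d_k$. Request $i\in R$ has two *stops*, the pick-up $s_i$ and the drop-off $t_i$. Stops are distinct objects even when their locations agree. Distances are denoted by $w$. We write $\delta_i=w(s_i,t_i)$ and $\delta(S)=\sum_{i\in S}\delta_i$. Logarithms have base 2.

An *allocation* gives $a$ requests to each car. A *plan* also gives each car a route, which starts at the car, visits each pick-up before its drop-off, and ends at the last drop-off. The total travel time and total latency of a plan $P$ are $cost(P)$ and $wait(P)$. Clearly

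$$cost(P)\le wait(P)\le a\cdot cost(P),\qquad \delta(R)\le wait(P).\tag{1}$$

As in [11], $cost(M)$ and $wait(M)$ for an allocation $M$ are minimized separately over the routes. The two optima are $cost^*$ and $wait^*$. Our upper bounds use the same routes for both objectives, while our lower bounds allow different ones.

A *piece* is a set $X$ of requests together with a tour of length $\ell(X)$ through all their stops. A *$b$-partition* of a set of requests is a partition into pieces of at most $b$ requests each. Its *length* is $\sum_X\ell(X)$.

A path of length $L$ through some stops can be cut into $N$ *stretches*, by dividing $[0,L]$ into $N$ equal intervals. The stops of one stretch lie on a subpath of length at most $L/N$.

To *pad* $m\le a$ *real* requests at a location $o$, we place $m$ cars at $o$ and add $am-m$ *dummy* requests with both stops at $o$. It is then feasible to give all real requests to one car, and also to give each to a separate car.

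Finally, consider $m$ independent trials with success probability at most $p$. For an integer $z\ge1$,

$$\Pr[\text{at least }z\text{ successes}]\le\binom mz p^z\le(emp/z)^z.\tag{2}$$

**Remark.** If $a\le\rho\varphi$, a $(\rho,\varphi)$-allocation exists by (1). Take a latency-optimal allocation if $wait^*\le\rho\,cost^*$, and a travel-optimal one otherwise.

**Paper outline.** Section 3 describes the algorithms. Section 4 derives the upper bounds and gives matching instances. Section 5 discusses extensions.

## 3 Algorithms

Throughout, $P$ and $Q$ are plans for the same instance, $C=cost(P)$ and $W=wait(Q)$. Section 3.1 reduces merging $P$ and $Q$ to splitting the routes of $P$ into pieces. Section 3.2 shows how to split.

### 3.1 The merge algorithm

The algorithm keeps $Q$ except for the last $b$ requests of each car, and uses $P$ to regroup those requests.

> **Algorithm 1: Merge.**
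>
> *Input:* plans $P,Q$, an integer $1\le b\le a$, and for each car a $b$-partition of the requests it serves in $P$.
>
> 1. Call the last $b$ requests dropped off by each car in $Q$ *late*, and the others *early*. Delete the early requests from the pieces. In each nonempty piece, choose one stop as its *anchor*.
> 2. Let $H$ be the graph on the cars and stops formed by the routes of $P$ and by the routes of $Q$ shortcut to their early stops.
> 3. In each component of $H$, walk around a spanning tree and order the pieces by the first visits to their anchors. List the late requests piece by piece, and cut the list into *blocks* of $b$ requests.
> 4. For each late request $i$, join its car in $Q$ to its block by an edge, weighted by the latency of $i$ in $Q$. Find a minimum weight perfect matching of cars and blocks.
> 5. A car matched to block $B$ through request $i$ follows its route in $Q$ up to $t_i$, serving only its early requests. It then serves $B$.

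The key point is that no request is left over in step 3.

**Lemma 1.** *Let $\Lambda$ be the total length of the given partitions, and let $F=3C+4W/b+5\Lambda$. Algorithm 1 finds, in polynomial time, a plan with travel time at most $F$ and latency at most $bF$.*

*Proof.* Consider a component of $H$ with $n'$ cars. Every request is connected to its car in $P$, so the component contains exactly $an'$ requests. Every early request is also connected to its car in $Q$, so exactly $(a-b)n'$ of them are early. Hence $bn'$ are late. Each piece lies on one route of $P$, and thus in one component. So step 3 produces $n$ full blocks.

Let $W'\le W$ be the total latency of the late requests in $Q$. The bipartite multigraph of step 4 is $b$-regular, so it decomposes into $b$ perfect matchings. The chosen matching therefore has weight at most $W'/b$.

A shortcut route in step 2 is no longer than the latency of any of that car's $b$ late requests. Hence $H$ has length at most $C+W/b$.

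For a block $B$, let $\pi_B$ be the part of the walk between the first and last anchors of the pieces meeting $B$. These parts overlap only at their ends, so $\sum_B w(\pi_B)\le2(C+W/b)$.

To serve $B$ from $t_i$, the car drives to the anchor of the piece containing $i$, and then to the nearer end of $\pi_B$. It then traverses $\pi_B$. At the anchor of each piece $X$ meeting $B$, it goes twice around the tour of $X$, first picking up and then dropping off $X\cap B$. This takes time

$$E_B\le\tfrac32w(\pi_B)+\tfrac52\sum_{X\cap B\ne\emptyset}\ell(X).$$

A piece meets at most two blocks, so $\sum_BE_B\le3C+3W/b+5\Lambda$.

The total travel time is at most $W'/b+\sum_BE_B\le F$. Early requests are not delayed. The total latency is therefore at most

$$(W-W')+b\Big(W'/b+\sum_BE_B\Big)\le bF.\qquad\square$$

For positive integers $\rho,\varphi$, we will verify the following condition on a class of instances.

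> **Condition $(\ast)$.** Given an integer $\tau\ge1$, a set $S$ of at most $a$ requests, and a path of length $L$ through its stops, one can find in polynomial time a $\tau\varphi$-partition of $S$ of length $O(\rho L+\delta(S)/\tau)$.

**Lemma 2.** *Under $(\ast)$, one can find in polynomial time a plan with travel time $O(\rho C)$ and latency $O(\varphi W)$.*

*Proof.* By (1), we may output $Q$ if $W\le\rho C$, and $P$ if $C=0$. Otherwise let $\tau=\lceil W/(\rho C)\rceil$ and $b=\tau\varphi$. Then $W/\tau\le\rho C$ and $b\rho C\le2\varphi W$.

If $b>a$, output $P$, whose latency is at most $aC\le2\varphi W$. If $b\le a$, apply $(\ast)$ to every route of $P$. By (1), $\Lambda=O(\rho C+W/\tau)=O(\rho C)$. In Lemma 1 we thus have $F=O(\rho C)$ and $bF=O(\varphi W)$. $\square$

### 3.2 The splitting algorithm

We first give a simple way to split that works well for few requests.

**Lemma 3.** *Let $h,b$ be positive integers. If $|S|\le h^2b$ and a path of length $L$ visits the stops of $S$, one can find a $b$-partition of $S$ of length at most $6hL+2\delta(S)/b$.*

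*Proof.* Order $S$ by the positions of the pick-ups on the path, and cut it into at most $h$ strips of $hb$ requests. Order each strip by the positions of the drop-offs, and cut it into at most $h$ pieces of $b$ requests. Only the last strip and its last piece may be smaller.

The stops of a piece are connected by three parts: the subpath spanning the pick-ups of its strip, the subpath spanning its own drop-offs, and the edge $s_it_i$ of its shortest request. Summed over all pieces, these parts have length at most $hL$, $hL$ and $\delta(S)/b+L$ respectively. Doubling them gives the tours. $\square$

For many requests, we look for a group whose stops lie in few stretches.

**Lemma 4.** *Let $\tau,\varphi,N$ be positive integers and $g$ a real number with $12\tau\le g\le\varphi$ and $N\ge2^{g-1}\varphi$. Every bipartite multigraph with $N$ vertices on each side and at least $18\tau^2N^2/(g\varphi)$ edges has $\tau\varphi$ edges with at most $2\varphi$ distinct endpoints. They can be found in polynomial time.*

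*Proof.* Put $r=\lceil8\tau^2N/(g\varphi)\rceil$ and $\mu=r\varphi/N$. Since $N/\varphi\ge g$, we have

$$\tau\le r\le\frac{9\tau^2N}{g\varphi}\le\frac N2,\qquad\frac{8\tau^2}g\le\mu\le\frac{9\tau^2}g.$$

Divide the edges at each right vertex into *bundles* of exactly $r$ edges, discarding fewer than $r$. There are at least $2rN$ edges, so there are at least $N$ bundles.

Let $A$ be a uniformly random set of $\varphi$ left vertices. Fix a bundle, and let $x_v$ be its number of edges at left vertex $v$. Put $Z=\sum_{v\in A}x_v$ and $f(z)=\max\{0,z-\tau+1\}$.

The expectation $\mathbb Ef(Z)$ is a convex symmetric function of $x$. If $x_v\ge2$, then some $x_{v'}=0$. Moving one unit from $v$ to $v'$ gives a convex combination of $x$ and a permutation of $x$, so it does not increase $\mathbb Ef(Z)$. For a lower bound we may thus assume that $x$ is a 0–1 vector. Then

$$
\begin{aligned}
\mathbb Ef(Z)\ge\Pr[Z=\tau]
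&=\binom r\tau\prod_{j=0}^{\tau-1}\frac{\varphi-j}{N-j}\prod_{j=0}^{r-\tau-1}\Big(1-\frac{\varphi-\tau}{N-\tau-j}\Big)\\
&\ge\Big(\frac r\tau\Big)^\tau\Big(\frac\varphi{2N}\Big)^\tau\Big(1-\frac{2\varphi}N\Big)^r\\
&\ge\Big(\frac\mu{2\tau}\Big)^\tau2^{-4\mu}&&(1-y\ge4^{-y}\text{ on }[0,\tfrac12])\\
&\ge2^{-2\tau^2/\mu-4\mu}&&(y\le2^y)\\
&\ge2^{-g/2}&&(g\ge12\tau).
\end{aligned}
$$

So for some $A$, the sum of $f(Z)$ over all bundles is at least $N2^{-g/2}\ge2^{g/2-1}\varphi\ge\tau\varphi$. Hence the bundles with $Z\ge\tau$ together have at least $\tau\varphi$ edges into $A$.

If there are at most $\varphi$ such bundles, take any $\tau\varphi$ of these edges. Otherwise take $\tau$ of them from each of $\varphi$ bundles. Either way, at most $\varphi$ vertices are used on each side.

The set $A$ can be chosen one vertex at a time by conditional expectations. For each bundle, this only requires counting subsets of a given size and $x$-weight, which dynamic programming does in polynomial time. $\square$

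> **Algorithm 2: Split.**
>
> *Input:* $S$, a path of length $L$, and $\tau,\rho,\varphi$ as in $(\ast)$. Put $b=\tau\varphi$ and $g=\min\{\varphi,\log2\rho\}$. Let $\Delta_m$ be the $\lceil m/2\rceil$-th largest value of $\delta_i$ in the original set $S$.
>
> 1. While $m>12\rho^2b$ requests remain:
>    - Cut the path into $N=\lfloor\sqrt{mg\varphi}/(6\tau)\rfloor$ stretches. Make a left and a right vertex for each stretch.
>    - For each remaining request with $\delta_i\le\Delta_m$, join its pick-up stretch on the left to its drop-off stretch on the right.
>    - Remove the $b$ requests given by Lemma 4. Each connected component of their edges becomes a piece.
> 2. Split the remaining requests by Lemma 3 with $h=4\rho$.

**Lemma 5.** *If $a\le\rho^2\varphi\min\{\varphi,\log2\rho\}$, then $(\ast)$ holds in every metric.*

*Proof.* In each iteration $12\rho^2\tau\varphi<m\le\rho^2\varphi g$, so $g>12\tau$. Hence $mg\varphi>(12\rho\tau\varphi)^2$ and $N\ge2\rho\varphi\ge2^g\varphi$. The graph has at least $m/2\ge18\tau^2N^2/(g\varphi)$ edges, so Lemma 4 applies.

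The stops of a component with $v$ vertices are connected by $v$ stretches and $v-1$ edges $s_it_i$. The pieces of one iteration thus have tours of total length at most

$$4\varphi\Big(\Delta_m+\frac LN\Big)\le b\,p_m,\qquad\text{where }p_m=\frac{4\Delta_m}\tau+\frac{48L}{\sqrt{mg\varphi}}.$$

Since $p_m$ is non-increasing in $m$, we have $bp_m\le p_m+\dots+p_{m-b+1}$. So step 1 contributes at most

$$\sum_{m=1}^{|S|}p_m\le\frac{8\delta(S)}\tau+96L\sqrt{\frac a{g\varphi}}\le\frac{8\delta(S)}\tau+96\rho L.$$

Step 2 adds at most $24\rho L+2\delta(S)/b$. $\square$

## 4 Trade-off results

### 4.1 Results for $s=t$

**Theorem 6.** *Suppose the pick-up and drop-off location of each request coincide. From $P$ and $Q$ one can find, in polynomial time, a plan with travel time at most $8C$ and latency at most $8W$.*

*Proof.* By (1), we may output $Q$ if $W\le8C$, and $P$ if $W\ge aC$. Otherwise run Algorithm 1 with $b=\lceil W/C\rceil\le a$ and with single requests as pieces. Then $\Lambda=0$, so $F\le7C$ and $bF\le7W+7C\le8W$. $\square$

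### 4.2 Results for general metrics

Let $T(\rho,\varphi)=\rho^2\varphi\min\{\varphi,\log2\rho\}$.

**Theorem 7.** *There is an absolute constant $c$ such that the following holds for all $\rho,\varphi\ge1$. If $a\le T(\rho,\varphi)$, one can find from $P$ and $Q$, in polynomial time, a plan with travel time at most $c\rho C$ and latency at most $c\varphi W$. Moreover, if $a\ge cT(\rho,\varphi)$, some instance with all cars at one location has no $(\rho,\varphi)$-allocation. In particular, the conflict ratio is $\Theta((a/\log a)^{1/3})$.*

*Proof.* Rounding $\rho$ and $\varphi$ up increases $T$ by at most a constant factor, so we may assume that they are integers. The first claim follows from Lemmas 2 and 5. The last follows from the first two, since $T(\rho,\rho)=\Theta(\rho^3\log2\rho)$.

We now construct the instance. Suppose that a bipartite multigraph has $h$ vertices on each side and $m\le a$ edges, and that for some $j$,

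$$m=5j\rho h,\qquad\text{and any }x\le4\varphi\text{ vertices span at most }jx\text{ edges}.\tag{3}$$

Take its vertices and one more point $o$ as locations, with all distances equal to 1. Make each edge a request from its left end to its right end, and pad at $o$. One car can visit all left vertices and then all right vertices, so $cost^*\le2h$. Using separate cars gives $wait^*\le2m$.

Let $M$ be an allocation with $wait(M)\le2\varphi m$. On its latency-optimal routes, at least $m/2$ real requests have latency at most $4\varphi$. Call them *prompt*.

The prompt requests of car $k$ have their stops at $x_k\le4\varphi$ vertices. By (3), there are at most $jx_k$ of them. Every route for this car has length at least $x_k$. Hence

$$cost(M)\ge\sum_kx_k\ge\frac m{2j}>2\rho h\ge\rho\,cost^*.$$

It remains to satisfy (3) with $m=O(T(\rho,\varphi))$. We give two graphs and use the one with fewer edges.

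The first is the complete bipartite graph with $h=5\rho\varphi$. Any $x\le4\varphi$ vertices span at most $x^2/4\le\varphi x$ edges. So (3) holds with $j=\varphi$ and $m=25\rho^2\varphi^2$.

For the second, let $h=30\rho\varphi$ and $j=\lceil\log\rho\rceil+7$. Draw $m=5j\rho h=O(\rho^2\varphi\log2\rho)$ edges independently and uniformly. Fix $1\le x\le4\varphi$, and put $y=x/(4\varphi)\le1$. By (2), a given set of $x$ vertices spans at least $jx$ edges with probability at most

$$\Big(\frac{em}{jx}\cdot\frac{x^2}{4h^2}\Big)^{jx}=(ey/6)^{jx}\le(y/2)^{jx}.$$

There are at most $(2eh/x)^x\le(41\rho/y)^x$ such sets. So (3) fails with probability at most $\sum_{x\ge1}(41\rho\,2^{-j})^x\le\sum_{x\ge1}3^{-x}<1$. $\square$

### 4.3 Results for Euclidean spaces

Here constants may depend on the dimension $q$. We use a theorem of Few [5]: for $q\ge2$, any $b$ points in a unit cube of $\mathbb R^q$ lie on a tour of length $O(b^{1-1/q})$. Doubling a minimum spanning tree finds such a tour.

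**Theorem 8.** *Fix $q\ge2$, and let $\rho$ be a positive integer. For instances in $\mathbb R^q$ with $a\le\rho^{(3q-1)/(q-1)}$, one can find from $P$ and $Q$, in polynomial time, a plan with travel time $O(\rho C)$ and latency $O(\rho W)$. Moreover, for a constant $c_q$ and every $a\ge c_q\rho^{(3q-1)/(q-1)}$, some instance in $\mathbb R^q$ has no $(\rho,\rho)$-allocation.*

*Proof.* By Lemma 2, the first claim follows from $(\ast)$ with $\varphi=\rho$. Let $b=\tau\rho$, and sort $S$ by non-increasing $\delta_i$. Lemma 3 handles the set $S_0$ of the first $\rho^2b$ requests. So we may assume that $x=|S|/(\rho^2b)>1$.

For $j=1,\dots,J=\lceil\log x\rceil$, let $S_j$ consist of the next $2^{j-1}\rho^2b$ requests, or of all that remain. Let $\Delta_j$ be the largest $\delta_i$ in $S_j$. Then $|S_j|\Delta_j\le2\delta(S_{j-1})$.

Put $h=\lceil\tau^{q-1}/\rho\rceil$. The bound on $a$ gives $(x\tau)^{q-1}\le\rho^2$, so $h\le\rho/x+1$ and $x\le\rho^2$. Since $J\le x$, we obtain

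$$hJ\le\rho+J=O(\rho),\qquad hb\ge\tau^q.\tag{4}$$

It therefore suffices to find a $b$-partition of each $S_j$ of length $O(hL+|S_j|\Delta_j/\tau)$.

Write $\Delta=\Delta_j\le L$. If $\Delta=0$, use single requests. Otherwise cut the path into at most $2L/\Delta$ stretches of length at most $\Delta$, and tile $\mathbb R^q$ by cubes of side $\Delta$. Assign each nonempty stretch, with all its stops, to the cube containing its first stop. If a cube receives $\nu$ stretches, their stops lie in an enlarged cube of side $3\Delta$, and on a path of length $O(\nu\Delta)$.

Group the requests of $S_j$ by the pair of cubes to which their stops are assigned. The two cubes of a group are at distance $O(\Delta)$, so each cube occurs in $O(1)$ groups. We treat a group $G$ according to its size.

*Case 1: $|G|\le h^2b$.* If its cubes received $\nu$ and $\nu'$ stretches, the stops of $G$ lie on a path of length $O((\nu+\nu')\Delta)$. Apply Lemma 3 to this path. Over all such groups, the total length is $O(hL+|S_j|\Delta/b)$.

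*Case 2: $|G|>h^2b$.* Let $\kappa=\lceil h^{1/q}\rceil$, and divide each of the two enlarged cubes into $\kappa^q$ subcubes. Split $G$ by pairs of subcubes, and then into as few sets of at most $b$ requests as possible. This gives at most $|G|/b+\kappa^{2q}=O(|G|/b)$ pieces. By Few's theorem, each has a tour of length $O(\Delta+b^{1-1/q}\Delta/\kappa)$. By (4), their total length is

$$O\Big(|G|\Delta\big(b^{-1}+(hb)^{-1/q}\big)\Big)=O(|G|\Delta/\tau).$$

This proves $(\ast)$.

We now construct the instance. Let $u=\lceil(132q^4\rho^2)^{1/(q-1)}\rceil$. Let $V$ be the grid $\{0,\dots,u\}^q$ without the origin $o$, and put

$$N=|V|\ge u^q,\qquad m=33q^2\rho N,\qquad Y=4q^2\rho u.$$

Then $mY\le N^2$ and $m=O(\rho^{(3q-1)/(q-1)})$, so $m\le a$ for a suitable $c_q$. Draw $m$ requests independently and uniformly from $V\times V$, and pad at $o$.

A lattice walk of $y$ unit steps from $o$ visits at most $y$ points of $V$. For $1\le y\le Y$, by (2), it covers both stops of at least $8qy$ real requests with probability at most

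$$\Big(\frac{emy}{8qN^2}\Big)^{8qy}\le2^{-8qy}.$$

There are $(2q)^y\le2^{qy}$ such walks. By a union bound, we can fix the requests so that this happens for no walk of $1\le y\le Y$ steps.

Driving forth and back along a Hamiltonian path of the grid gives $cost^*\le2N$. Separate cars give $wait^*\le2qum$.

Suppose that $wait(M)\le\rho\,wait^*$. On the latency-optimal routes of $M$, at least $m/2$ real requests have latency at most $4q\rho u$. Call them prompt. Let $y_k$ be the least number of steps of a lattice walk from $o$ through the stops of the prompt requests of car $k$.

A route of length $\lambda$ through lattice points yields a lattice walk of at most $q\lambda$ steps. So $y_k\le Y$, and car $k$ has at most $8qy_k$ prompt requests. For the same reason, every route for car $k$ has length at least $y_k/q$. Therefore

$$cost(M)\ge\frac m{16q^2}>2\rho N\ge\rho\,cost^*.\qquad\square$$

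### 4.4 Results for the line

On a line the conflict comes from requests of very different lengths.

**Theorem 9.** *Let $\rho\ge2$ be an integer. For instances on a line with $a\le\rho^\rho$, one can find from $P$ and $Q$, in polynomial time, a plan with travel time $O(\rho C)$ and latency $O(\rho W)$. Moreover, if $a\ge(2\rho+1)^{9\rho}$, some instance on a line has no $(\rho,\rho)$-allocation.*

*Proof.* We verify $(\ast)$ with $\varphi=\rho$ and $b=\tau\rho$. Sort $S$ by non-increasing $\delta_i$. Cut it into classes $S_0,S_1,\dots$ of sizes $b,\rho b,\rho^2b,\dots$, the last possibly smaller. There are at most $\rho+1$ classes. The class $S_0$ is a single piece of length at most $2L$.

For $j\ge1$, the largest length $\Delta_j\le L$ of a request in $S_j$ satisfies $|S_j|\Delta_j\le\rho\,\delta(S_{j-1})$. Order $S_j$ by pick-up coordinate and cut it into pieces of $b$ requests. Each piece lies in the interval spanned by its pick-ups, extended by $\Delta_j$ at both ends. So these pieces have total length at most

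$$2L+4\Delta_j(|S_j|/b+1)\le6L+4\delta(S_{j-1})/\tau.$$

Summing over $j$ proves $(\ast)$, and Lemma 2 gives the first claim.

We now construct the instance. Let $r=2\rho+1$ and $J=9\rho$. For each level $j=0,\dots,J-1$, divide $[0,1]$ into $r^j$ equal intervals. Make each interval a real request from its left end to its right end. There are $m\le r^J\le a$ real requests. For each of them, place one car and $a-1$ dummy requests at its pick-up location. Then $wait^*\le J$.

Number the cars from left to right. Car 1 can serve $a-m$ of its dummies and all real requests by driving from 0 to 1. Each car $k\ge2$ can leave $m-k$ of its own dummies, and serve the $m-k+1$ dummies left by car $k-1$. Every car then serves $a$ requests, and $cost^*\le2$.

Suppose that $wait(M)\le\rho J$, and consider the latency-optimal routes of $M$. Call a real request $i$ prompt if its latency is at most $2\rho\delta_i$. The real requests have total length $J$, so the prompt ones have total length at least $J/2$.

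A car has at most $2\rho$ prompt requests of level $j$, because it must traverse their non-overlapping intervals by time $2\rho r^{-j}$. Let $j_0$ be the smallest level at which the car has prompt requests, and let $\lambda\ge r^{-j_0}$ be their total length at that level. Its prompt requests at all other levels have total length at most $2\rho\sum_{j>j_0}r^{-j}=r^{-j_0}\le\lambda$.

Every route for this car has length at least $\lambda$, which is at least half the total length of its prompt requests. Hence $cost(M)\ge J/4>2\rho\ge\rho\,cost^*$. $\square$

## 5 Conclusions

For cars of equal speed, exact loads and separate starting locations cause only a constant conflict between travel time and latency. An unbounded conflict needs requests with two different locations, and its order then depends on the geometry. We end with two extensions and an open question.

**Combining approximation algorithms.** The plans $P$ and $Q$ may come from any $\alpha$-approximation for $\mathrm{CS}_{sum}$ and any $\beta$-approximation for $\mathrm{CS}_{lat}$ that output routes. When pick-ups equal drop-offs, Theorem 6 then gives an $(8\alpha,8\beta)$-approximation. In that case, approximating both objectives together is no harder, up to constants, than approximating each alone. In general, Theorem 7 gives an $(O(\rho\alpha),O(\varphi\beta))$-approximation whenever $a\le T(\rho,\varphi)$.

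**Distinct speeds.** Suppose that the driving times of each car are divided by its speed. The inequalities $cost(P)\le wait(P)\le a\cdot cost(P)$ still hold, so a $(\rho,\varphi)$-allocation exists if $a\le\rho\varphi$. This is now tight up to a constant, even when pick-ups equal drop-offs.

To see this, let $a>16\rho\varphi$. Put $a$ requests at points at distance 1 from each other and from $o$, and pad at $o$. Give one car speed $2\rho$ and the others speed 1. Then $cost^*\le a/(2\rho)$ and $wait^*\le a$. If the fast car serves fewer than $a/2$ real requests, the travel time exceeds $a/2\ge\rho\,cost^*$. Otherwise the latency is at least $a^2/(16\rho)>\varphi\,wait^*$. So the conflict ratio is $\Theta(\sqrt a)$.

**Exact constants.** We have not tried to optimize constants. It remains open what the best factor in Theorem 6 is.
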